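# When Is It Better to Do Both? Minimax Rates for Mixing Comparisons and Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Human judgements can be collected as numeric scores or as pairwise comparisons. Existing minimax theory asks which of the two to use, and its bounds are tight only when the comparison noise is comparable to the whole range of qualities. We determine the minimax risk of using both, under the Thurstone and Bradley–Terry–Luce (BTL) models. For adaptive designs, our bounds match at every level of comparison noise, up to universal constant factors in the risk and the budget. For non-adaptive designs they match outside a logarithmically narrow window of noise levels. A mixture can beat both pure schemes by a polynomial factor, even without adaptivity, and adaptivity can gain a further polynomial factor. The risk is not monotone in the noise: nearly exact comparisons can be polynomially worse than moderately noisy ones. When the two noise levels are comparable, we also find the exact exchange rate between a comparison and a score.

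## 1 Introduction

Anyone who asks people to grade homework or judge search results must choose the form of the question. A *cardinal* question asks for a score. An *ordinal* question asks which of two items is better. Shah, Balakrishnan, Bradley, Parekh, Ramchandran and Wainwright [1, 2] found experimentally that comparisons are often less noisy than scores. They also proved that both schemes estimate $d$ qualities from $n$ answers with mean squared error of order $d/n$. Their recommendation was to compare whenever the ordinal noise is low enough.

Low ordinal noise, however, is where that theory says least. Its constants grow exponentially with the ratio of the quality range to the noise, as do those in related work [3, 4]. This reflects a real obstacle. If one item always beats another, the answers give no upper bound on the distance between them. Precise comparisons reveal order but lose scale, while scores carry scale but are noisy item by item.

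This suggests collecting both. Xu et al. [5] combine a ranking with labels by isotonic regression. Fageot et al. [6] give simulations in which a mixture beats both pure schemes, and Goldberger and Rudi [7] combine the two adaptively to select the best few items. To our knowledge, the minimax risk of a mixture has not been determined. Choosing measurements adaptively was also posed as a problem in [1].

We address both questions. The risk splits into the cost of locating each item among its neighbours and the cost of fixing the scale. Comparisons tie nearby items into rigid blocks, and the scores then need to determine only one number per block. The width of a block grows with the comparison noise, which is why noise can help.

## 2 An Example Comparing Four Ways to Spend a Budget

Let the qualities lie in $[-1,1]$, let scores have unit variance, and let $\sigma$ be the comparison noise. Suppose there are $d\asymp n^{2/3}$ items and $2n$ questions. Table 1 gives the order of the minimax mean squared error.

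| Scheme | $\sigma\le n^{-1/2}$ | $\sigma=n^{-2/9}$ |
|---|---|---|
| Comparisons only | $1$ | $1$ |
| Scores only | $n^{-1/3}$ | $n^{-1/3}$ |
| Half of each, non-adaptive | $n^{-1/2}$ | $n^{-1/2}$ |
| Half of each, adaptive | $n^{-2/3}$ | $n^{-7/9}$ |

*Table 1: Minimax risk up to constants, under either comparison model.*

The first row holds even for adaptive designs, and even if a common shift of the qualities is ignored. To see this, split the items into two halves placed either at $\pm1$ or at $\pm\frac12$. With probability tending to one, the upper half wins every comparison between the halves in both cases. The second row is the normal means rate. The last two rows follow from Theorem 2.

## 3 Theoretical Comparison at Comparable Noise Levels

There are $d\ge2$ items with qualities $w\in[-B,B]^d$. A score of item $i$ is

$$y=w_i+N(0,\sigma_c^2).\tag{Cardinal}$$

A comparison of items $i$ and $j$ satisfies

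$$\mathbb P(i\text{ beats }j)=F\big((w_i-w_j)/\sigma\big).\tag{Ordinal}$$

The noise is independent across questions, and $B,\sigma_c,\sigma$ are known. In the Thurstone model, $F$ is the standard normal c.d.f. and we set $\alpha=2$. In the BTL model, $F(x)=1/(1+e^{-x})$ and we set $\alpha=1$. Unlike [1], we do not require $w$ to sum to zero, since the scores identify its level.

A procedure asks for at most $m$ scores and $n$ comparisons and returns an estimate $\hat w$. It may be randomized. It is *non-adaptive* if it chooses every question before seeing any answer. We write $\mathfrak M_{\rm ad}$ and $\mathfrak M_{\rm na}$ for the minimax risk

$$\inf\ \sup_{w\in[-B,B]^d}\ \frac1d\,\mathbb E\|\hat w-w\|_2^2$$

over all procedures and over non-adaptive procedures, respectively. Put

$$k=\frac nd,\qquad t^2=\frac{d\sigma_c^2}{m}.$$

Thus $k$ is the comparison budget per item, and $t^2$ is the error from averaging the scores. **Throughout, we assume $m\ge d$, $n\ge d$ and $t\le B$.** The last condition follows from the first whenever $\sigma_c\le B$.

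We begin with the simple case in which comparisons are not overwhelmingly more informative than scores. Let $\lambda=8F'(0)^2$, which equals $4/\pi$ for Thurstone and $1/2$ for BTL.

**Theorem 1.** *Suppose that $d$, $m/d$, $n/d$, $B/t$ and $d\sigma/B$ tend to infinity while $kt^2/\sigma^2$ stays bounded. Then*

$$\mathfrak M_{\rm ad}=(1+o(1))\,\frac{d}{m/\sigma_c^2+\lambda n/\sigma^2}.$$

One well-chosen comparison is therefore worth $\lambda\sigma_c^2/\sigma^2$ scores. In the Thurstone model it is the better question exactly when $\sigma^2<(4/\pi)\sigma_c^2$. The constant is twice the classical efficiency $2/\pi$ of an adaptively placed one-bit measurement [8], because a comparison informs about two items.

In this regime the two kinds of information add. The large gains in Table 1 arise outside it.

## 4 General Bounds and the Role of Adaptivity

For $X\ge0$, define a block width $g(X)$ and a scale error $S(X)$ by

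$$g_0=\Big(\frac{Bt^2}{d}\Big)^{1/3},\qquad g(X)=\max\big\{g_0,\ \sigma\log^{1/\alpha}(2+X)\big\},\qquad S(X)=\frac{t^2}{d}\Big(1+\frac{B}{g(X)}\Big).$$

Since $t^2/d=\sigma_c^2/m$, the quantity $S(X)$ is the cost of estimating $1+B/g(X)$ parameters from the scores. Below, $c$, $C$ and $C_0$ are positive universal constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide only such constants.

**Theorem 2.A (Adaptive).** *With $X=kt^2/\sigma^2$,*

$$c\min\Big\{t^2,\ t^24^{-k}+\frac{\sigma^2}{k}+S(X)\Big\}\ \le\ \mathfrak M_{\rm ad}\ \le\ C\min\Big\{t^2,\ t^2e^{-ck}+\frac{\sigma^2}{k}+S(X)\Big\}.$$

**Theorem 2.B (Non-adaptive).** *With $X=kt^2/(d\sigma^2)$, let*

$$\rho=\min\Big\{t^2,\ \frac{Bt+B\sigma+\sigma^2}{k}+S(X)\Big\}.$$

*If $B\le\sigma$ or $B\ge C_0\,\sigma\log^{1/\alpha}(2+k)$, then $c\rho\le\mathfrak M_{\rm na}\le C\rho$. For $B$ between these two values, $c(\sigma/B)\rho\le\mathfrak M_{\rm na}\le C\rho$.*

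The two sides of Theorem 2.A agree once $n$ is multiplied by a constant. In the exceptional window of Theorem 2.B, the gap is at most of order $\log^{1/\alpha}(2+k)$.

**Proof sketch. Lower bounds:** Clusters of items spaced a multiple of $g(X)$ apart can be shifted without the comparisons noticing. Only the scores can locate them, which gives $S(X)$. The exponential term follows by counting bits. For the term $Bt/k$, we scatter a few items so thinly that a design fixed in advance rarely compares one of them with anything nearby.

**Upper bounds:** Comparisons first put the items in approximate order. Isotonic regression of the scores cuts this order into blocks of width about $g(X)$. Further comparisons estimate the differences within each block, and fresh scores fix its level. The adaptive design obtains the order by noisy binary search. The non-adaptive design counts wins against a common random panel, and falls back on an item's own score near jumps in quality. In both designs the choice of questions does not depend on $\sigma$. Full proofs are in Appendix B. ∎

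The closest earlier result is that of Xu et al. [5]. They study smooth regression with $m$ labels and an exact or noisy ranking, and obtain a term $m^{-2/3}$. Sorting followed by isotonic regression is their idea, and our term $g_0^2$ is the usual isotonic rate [9]. They use comparisons only for their order. Here comparisons also measure differences, which replaces the isotonic rate by the smaller $S(X)$. That noise can help a one-bit measurement is known in other settings, such as one-bit matrix completion [10].

Three cases show what the theorem says.

1. **Noisy comparisons.** If $\sigma\ge B$, both risks are of order $\min\{t^2,\ \sigma^2/k+t^2/d\}$. The term $t^2/d$ only pays for the overall level. This is the regime in which the bounds of [1] are tight, and adaptivity gains at most a constant factor.

2. **Exact comparisons.** As $\sigma\to0$,
$$\mathfrak M_{\rm na}\asymp\min\{t^2,\ Bt/k+g_0^2\},\qquad \mathfrak M_{\rm ad}\asymp\min\{t^2,\ t^2e^{-\Theta(k)}+g_0^2\}.$$
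With $m=n$ and $\sigma_c=B=1$, the rate $d/n$ improves to $(d/n)^{3/2}$ without adaptivity and to $e^{-\Theta(n/d)}$ with it. Both improvements stop at $n^{-2/3}$.

3. **Intermediate noise.** Take $m=n\ge Cd\log d$, $\sigma_c=B=1$ and $\sigma=d^{-1/3}$. Then $\mathfrak M_{\rm ad}\asymp d^{1/3}/n$, which beats scoring by a factor $d^{2/3}$. For $n\le d^3$, it also beats the best use of exact comparisons by a factor $(n/d)^{1/3}$.

## 5 Conclusion

When the two kinds of answer are similarly noisy, they trade at a fixed rate. When comparisons are much more precise, they should be supplemented with scores. By Theorem 2.A, adaptive comparisons improve on scoring by an unbounded factor if and only if $k$, $X=kt^2/\sigma^2$ and $d/(1+B/g(X))$ all tend to infinity.

We have not determined the constant in the exponent of Theorem 2.A, or the exact rate in the window of Theorem 2.B. Budgets with fewer scores than items also remain to be treated, as do evaluators who differ in ability or calibration.

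## Appendix A: Review of Standard Tools

### A.1 The link functions

Both links have the following properties.

- **(F1)** $F'$ is even and decreasing on $[0,\infty)$, and $F'(x)\ge e^{-|x|^\alpha}/4$. Also $F(-x)\le e^{-x^\alpha/2}$ for $x\ge0$, and $F(1)>0.7$.
- **(F2)** $F'/(F(1-F))\ge1/2$ and $F'^2/(F(1-F))\le\lambda/2$.
- **(F3)** If $|x|\ge A$ on the segment from $a$ to $b$, then
$$\mathrm{KL}\big(\mathrm{Ber}(F(a))\,\|\,\mathrm{Ber}(F(b))\big)\lesssim(a-b)^2e^{-A^\alpha/4}.$$

The first two are classical. For (F3), let $\psi=-(\log F)''$. Then $0\le\psi\le1$, and $\psi(x)\lesssim e^{-x^\alpha/4}$ for $x\ge0$. The divergence and its derivative in $b$ vanish at $b=a$. Its second derivative is $F(a)\psi(b)+F(-a)\psi(-b)\lesssim e^{-A^\alpha/4}$.

Suppose two items are compared $r$ times. Their *inverted estimate at level $A$* is $\sigma F^{-1}(\text{win fraction})$, clipped to $[-A\sigma,A\sigma]$. If the true difference lies in this interval, the mean squared error is at most

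$$\frac{\sigma^2}{4rF'(A)^2}.\tag{1}$$

A comparison of an item with itself is simulated by a fair coin.

### A.2 Lower bound methods

We use Assouad's lemma [11] in the following form. Let $\omega$ be uniform on $\{\pm1\}^K$. Let $w^0$ and disjoint sets $C_1,\dots,C_K$ be independent of $\omega$, and put $w=w^0+\delta\sum_j\omega_j\mathbf 1_{C_j}$. Let $\mathrm{TV}_j$ and $\mathrm{KL}_j$ be the total variation distance and divergence between the laws of the transcript before and after flipping $\omega_j$, with $w^0$, the sets and $\omega$ held fixed. Then

$$\mathbb E\|\hat w-w\|^2\ge\delta^2\sum_j\mathbb E\big[|C_j|(1-\mathrm{TV}_j)\big].\tag{2}$$

By Pinsker's inequality, the right side is at least $\delta^2Ks/2$ if every $|C_j|\ge s$ and $\sum_j\mathbb E\,\mathrm{KL}_j\le K/2$.

The van Trees inequality [11] states that a parameter with prior density $B^{-1}\cos^2(\pi x/2B)$ on $[-B,B]$ has Bayes risk at least $1/(\bar I+\pi^2/B^2)$. Here $\bar I$ is the average Fisher information. For adaptive procedures, both divergence and Fisher information are expected sums of the contributions of individual questions.

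### A.3 Noisy binary search

The following problem is due to Karp and Kleinberg [12], and the high-probability bound is due to Gretta and Price [13]. Consider coins with unknown biases $0=p_0\le p_1\le\dots\le p_{J+1}=1$, and let $0<\eta<1/2$. There is an algorithm that uses at most $C\log((J+2)/\eta)$ flips and, with probability at least $1-\eta$, returns $j$ such that $p_j\le0.7$ and $p_{j+1}\ge0.3$.

### A.4 Isotonic regression

Let $\mathrm{iso}$ denote Euclidean projection onto nondecreasing vectors. It preserves the coordinatewise order, preserves sums, and commutes with adding a constant. If a constant piece of $\mathrm{iso}(y)$ starts at $r_0$, then the average of $y$ over any interval starting at $r_0$ is at least $\mathrm{iso}(y)_{r_0}$. See [14].

### A.5 Splitting the scores

By adding correlated Gaussian noise, one $N(w,vI)$ vector can be turned into independent $N(w,(v/\eta_j)I)$ vectors, for any positive $\eta_j$ summing to one. Scoring every item $\lfloor m/d\rfloor$ times gives variance at most $2t^2$. It therefore supplies independent vectors

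$$Z,\ Z',\ Z''\sim N(w,\tau^2I),\qquad\tau^2=6t^2.$$

## Appendix B: Proofs

For a set $I$ of coordinates, write $\|y\|_{I}^2=\min_{a\in\mathbb R}\sum_{r\in I}(y_r-a)^2$. We first state two lemmas, which are proved at the end. Lemma 3 turns an approximate order and local differences into an estimate. Lemma 4 produces the order without adaptivity.

**Lemma 3 (Pooling).** *Let $x\in\mathbb R^s$, and let $f\in\mathbb R^s$ be nondecreasing with values in a known interval of length $R$. Fix $\gamma>0$, and put*

$$\Delta=\sum_r(|x_r-f_r|-\gamma)_+^2.$$

*Suppose we observe independent $Y,Y'\sim N(x,\tau^2I)$. Suppose we also observe a vector $u^I$ for each interval $I\subseteq[s]$, and that these vectors are jointly independent of $(Y,Y')$. Then there is an estimator satisfying*

$$\mathbb E\|\hat x-x\|^2\lesssim\tau^2\Big(1+\frac R\gamma\Big)+\Delta+\mathbb E\sum_{I\in\mathcal J}\|x-u^I\|_I^2.$$

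*Here $\mathcal J$ is a family of at most $1+R/\gamma$ disjoint intervals, determined by $Y$ and $f$, on each of which $f$ varies by at most $7\gamma$.*

If every $u^I=0$, the last term is $\lesssim s\gamma^2+\Delta$.

**Lemma 4 (Ordering).** *Let $k\ge2$, $p=k/d$ and $h\ge\max\{8\tau,4\sigma\}$. Using $Z$ and at most $n/2$ non-adaptive comparisons, one can order the items and flag a set $Q$ of positions with the following properties. If $x_r$ is the quality in position $r$, and $f_1\le\dots\le f_d$ are the sorted qualities, then*

- *(a)* $\ \mathbb E\sum_r(|x_r-f_r|-\sigma)_+\lesssim B/p$;
- *(b)* $\ |Q|\lesssim(B/h)(1+1/p)$;
- *(c)* $\ \mathbb E\sum_{r\notin Q}(|x_r-f_r|-3h)_+^2\lesssim Bh/p+Bt^2/h$.

### Proof of Theorem 1

**Lower bound.** Suppose item $i$ receives $m_i$ scores and takes part in $n_i$ comparisons. By (F2), the Fisher information for $w_i$ is at most $\mathbb Em_i/\sigma_c^2+\lambda\,\mathbb En_i/(2\sigma^2)$. We have $\sum m_i\le m$ and $\sum n_i\le2n$. The van Trees inequality under a product prior, followed by Jensen's inequality, gives

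$$\mathfrak M_{\rm ad}\ge\big(t^{-2}+\lambda k/\sigma^2+\pi^2/B^2\big)^{-1}.$$

The last term is negligible because $B/t\to\infty$.

**Upper bound.** Fix $\eta\in(0,1/4)$ and an integer $s\ge2$. Split the scores into independent vectors $Y$ and $Y'$ with variances $(1+o(1))t^2/\eta$ and $(1+o(1))t^2/(1-\eta)$. Clip $Y$ to $[-B,B]$, sort the items by it, and form consecutive groups of $s$.

Call a group *narrow* if its values of $Y$ span at most $\eta\sigma$. At most $2B/(\eta\sigma)$ groups are not narrow. Hence only $o(d)$ items lie outside narrow groups, and we estimate these by $Y'$.

In a narrow group, compare every pair $r=\lfloor2k/s\rfloor$ times, and let $D_{ij}$ be the inverted estimate at level $1$. Suppose first that the true qualities in the group span at most $2\eta\sigma$. By Taylor expansion, $D_{ij}$ has bias $O(\sigma/r)$ and variance at most $(1+O(\eta)+o(1))\,2\sigma^2/(\lambda r)$. Put $v=\sigma^2/(\lambda k)$, let $\bar Y'$ be the group mean of $Y'$, and set

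$$\hat w_i=\frac{v}{v+t^2}\,Y_i'+\frac{t^2}{v+t^2}\Big(\bar Y'+\frac1s\sum_{j\ne i}D_{ij}\Big).$$

Its mean squared error is at most $(1+O(\eta)+o(1))(t^{-2}+v^{-1})^{-1}+O(t^2/s)$.

A narrow group with larger true span contains an item with $|Y_i-w_i|>\eta\sigma/2$. Its conditional error is $O(s(\sigma^2+\max_i|Y_i-w_i|^2))$. Since $\sigma/t\to\infty$, Gaussian tail bounds show that such groups contribute $o(dt^2)$ in total. Finally, $t^2/v$ is bounded, so letting $\eta\to0$ and $s\to\infty$ completes the proof. ∎

### Proof of Theorem 2.A

Write $X=kt^2/\sigma^2$ and $g=g(X)$.

**Lower bounds.** It suffices to prove each of the three terms, truncated at $t^2$.

*The term $\sigma^2/k$.* Take $w_i=\delta\omega_i$ with $\delta^2=c\min\{t^2,\sigma^2/k\}$. By (F3), $\sum_i\mathrm{KL}_i\lesssim\delta^2(m/\sigma_c^2+n/\sigma^2)$. This is at most $d/2$ for small $c$, so (2) gives risk at least $\delta^2/2$.

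*The term $S(X)$.* Let $K=\max\{1,\min\{d,\lfloor B/(8g)\rfloor\}\}$. Divide the items into $K$ clusters of size at least $d/(2K)$. Give cluster $j$ the quality $jB/K-B/2+\delta\omega_j$, where $\delta^2=cKt^2/d$.

Either $K=1$ or $K\le B/g_0$. In both cases $K^3t^2/d\le B^2$, so $\delta\le B/(4K)$ for small $c$. Different clusters therefore stay at least $4g$ apart. Comparisons within a cluster do not depend on $\omega$. By (F3),

$$\sum_j\mathrm{KL}_j\lesssim\frac{m\delta^2}{\sigma_c^2}+\frac{n\delta^2}{\sigma^2(2+X)}\le2cK.$$

For small $c$, (2) gives risk $\gtrsim Kt^2/d\gtrsim\min\{t^2,S(X)\}$.

*The term $t^24^{-k}$.* Let $w$ be uniform on $[-B,B]^d$. Define a reference law for the transcript by answering comparisons with fair coins and generating scores from independent $N(0,B^2)$ qualities.

Relative to this law, the comparisons contribute at most $2^n$ to the likelihood ratio. The $m_i$ scores of item $i$ contribute the ratio of the Gaussian posterior and prior densities at $w_i$. That ratio is at most $\sqrt{e(1+m_iB^2/\sigma_c^2)}$. By concavity and $t\le B$, the mutual information between $w$ and the transcript is at most

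$$n\log2+\tfrac d2\log(2eB^2/t^2).$$

The entropy of $w$ is $d\log(2B)$. If the Bayes risk is $D$, its conditional entropy is at most $\frac d2\log(2\pi eD)$. Hence $D\ge t^24^{-k}/(\pi e^2)$.

**Upper bound.** The scores alone give risk at most $2t^2$. This proves the claim if $k$ is below a large constant or if $X<1$. It also does so if $g=g_0\ge t$, since then $S(X)\ge g_0^2\ge t^2$.

Exclude these cases, and put $W=t\sqrt k$ and $k'=\lfloor k/8\rfloor$. Then $\sigma\le W$ and $g\lesssim W$. The procedure below uses at most $8k'd$ comparisons.

*Step 1: buckets.* Clip $Z$ to $[-B,B]$, and divide this range into intervals of length at most $W$, using at most $1+2B/W$ intervals. Items whose clipped scores share an interval form a *bucket*. The bucket's *window* is its interval, enlarged by $W$ on both sides and intersected with $[-B,B]$. Each window has length $R\le3W$, and these lengths sum to at most $8B$. Hence

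$$\sum_{\rm buckets}(1+R/g)\lesssim1+B/g.\tag{3}$$

Call item $i$ a *stray* if $|Z_i-w_i|>W$. Every other item lies in its window. A stray has probability at most $2e^{-k/12}$, and

$$\mathbb E\big[(W+|Z_i-w_i|)^2\,\mathbf 1\{i\text{ is a stray}\}\big]\lesssim t^2e^{-ck}.\tag{4}$$

The remaining steps take place within one bucket, of $s$ items.

*Step 2: placing an item.* Suppose we have a list of *leaders* $\ell_1,\dots,\ell_J$ in increasing order of quality. Add fictitious leaders $\ell_0$ and $\ell_{J+1}$ at $-\infty$ and $+\infty$.

To place item $i$ with tolerance $A\in\{2,7\}$, run the search of A.3 on the coins "$\ell_j$ beats $i$", using at most $k'$ flips. If it succeeds, it returns $j$ with $w_{\ell_j}<w_i+\sigma$ and $w_{\ell_{j+1}}>w_i-\sigma$. Then compare $i$ with each real leader among these two, $k'$ times each. If a win fraction lies in $[F(-A),F(A)]$, *attach* $i$ to such a leader. Otherwise report *gap $j$*.

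By A.3 and Hoeffding's inequality, there is a constant $\beta\in(0,1/12]$ with the following property. If $J\le e^{\beta k}$, then with probability at least $1-e^{-\beta k}$:

- an attached item is within $(A+1)\sigma$ of its leader;
- an item in gap $j$ satisfies $w_{\ell_j}+(A-1)\sigma<w_i<w_{\ell_{j+1}}-(A-1)\sigma$.

We then call the placement *correct*.

*Step 3: choosing leaders.* Sample $a=\min\{s,\lfloor e^{\beta k/2}\rfloor\}$ *anchors* from the bucket without replacement. Starting from an empty list, place them one at a time with tolerance $2$. An anchor reported in a gap is inserted there as a leader.

Let $G$ be the event that no anchor is a stray and all these placements are correct. On $G$, the leaders are correctly ordered, lie in the window, and are more than $\sigma$ apart. Thus $1\le J\le1+R/\sigma$. Also, every anchor is within $3\sigma$ of a leader.

If the bucket contains $o$ strays, then $\mathbb P(G^c\mid Z)\le a(o/s+e^{-\beta k})$. Therefore

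$$\mathbb E\sum_{\rm buckets}sR^2\,\mathbf 1_{G^c}\lesssim dW^2e^{-\beta k/2}\lesssim dt^2e^{-ck}.\tag{5}$$

*Step 4: assigning every item.* Keep the leaders fixed, and place every item with tolerance $7$. An attached item is assigned to its leader. It is compared with that leader $k'$ more times, giving an inverted estimate $b_i$ at level $8$. An item in gap $j$ is assigned to $\ell_{\max\{j,1\}}$, with $b_i=0$.

Let $f_i$ be the quality of the assigned leader, and put $x_i=w_i-b_i$. We claim that

$$\mathbb E\sum_{\rm buckets}\mathbf 1_G\|x-f\|^2\lesssim d\big(\sigma^2/k+t^2e^{-ck}\big).\tag{6}$$

Strays are covered by (4). Any other item that is placed incorrectly has error $O(W)$, and this has probability at most $e^{-\beta k}$. Correctly attached items are covered by (1).

It remains to consider a non-stray item correctly placed in a gap $j$. Suppose $j\ge1$, and let $y_i$ be the largest anchor quality not exceeding $w_i$. Some leader is within $3\sigma$ of $y_i$. That leader cannot come after $\ell_j$, since $w_{\ell_{j+1}}>w_i+6\sigma$. So $f_i\ge y_i-3\sigma$. Together with $w_i-f_i>6\sigma$, this gives $w_i-f_i\le2(w_i-y_i)$. Summing over such items,

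$$\sum_i(w_i-f_i)^2\le4R\int_{\rm window}\#\{i:y_i\le z<w_i\}\,dz.$$

The items counted at $z$ precede the first anchor in the sorted list of items above $z$. Their expected number is at most $(s-a)/(a+1)\le se^{-\beta k/2}$. The total contribution is thus $\lesssim sR^2e^{-\beta k/2}$. For gap $0$, use the nearest anchor on the right in the same way. This proves (6).

*Step 5: pooling.* Order the items by their leaders, so that $f$ is nondecreasing on $G$. Apply Lemma 3 to $Z'-b$ and $Z''-b$, with $\gamma=g/56$. Here $\Delta\le\|x-f\|^2$. The choice of $u^I$ depends on $g$.

If $g=g_0$, take $u^I=0$. Summed over the buckets, the additional error is $\lesssim dg_0^2=Bt^2/g$.

Otherwise $g=\sigma\log^{1/\alpha}(2+X)$. Compare each pair of consecutive leaders $r=k'\lfloor s/J\rfloor$ times, and form inverted estimates at level $A=7\gamma/\sigma$. Let $u_i$ be the sum of these estimated gaps up to the leader of item $i$. Use this vector for every interval.

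An interval $I\in\mathcal J$ spans at most $A$ gaps, each of size at most $A\sigma$. The family $\mathcal J$ is independent of these new comparisons. By (1) and (F1), conditionally on $\mathcal J$,

$$\mathbb E\|f-u\|_I^2\lesssim|I|\,A^2e^{2A^\alpha}\frac{\sigma^2}{r}\lesssim|I|\,\frac{\sigma^2\sqrt{2+X}}{r}.$$

Since $r\gtrsim ks/J$, $\sigma^2/k=t^2/X$ and $X\ge1$, the sum over $I\in\mathcal J$ is

$$\lesssim\frac{t^2\sqrt{2+X}}{X}\Big(1+\frac R\sigma\Big)\lesssim t^2\Big(1+\frac Rg\Big).$$

Passing from $\|f-u\|_I$ to $\|x-u\|_I$ costs a constant factor and a further $O(\|x-f\|^2)$.

Output $\hat x+b$, clipped to the window. Clipping does not increase the error of a non-stray item, and bounds that error by $R$ on $G^c$. Combining Lemma 3 with (3)–(6) gives

$$\mathbb E\|\hat w-w\|^2\lesssim dt^2e^{-ck}+d\sigma^2/k+t^2(1+B/g).\qquad∎$$

### Proof of Theorem 2.B

Write $p=k/d$, $X=pt^2/\sigma^2$ and $g=g(X)$. Note that $g\ge\sigma/2$.

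**Lower bounds.** We condition on the design. Theorem 2.A already gives the lower bound $c\min\{t^2,\sigma^2/k+t^2/d\}$, which settles the case $B\le\sigma$. Assume from now on that $B>\sigma$.

*The term $B\sigma/k$.* Let $w_i=U_i+\delta\omega_i$, where the $U_i$ are independent and uniform on $[-B/2,B/2]$. Take $\delta^2=c\min\{t^2,\sigma^2,B\sigma/k\}$.

The density of $U_i-U_j$ is at most $1/B$. By (F3), one comparison therefore contributes $\lesssim\delta^2/(B\sigma)$ to the expected divergence. For small $c$ we get $\sum_i\mathbb E\,\mathrm{KL}_i\le d/2$, and so

$$\mathfrak M_{\rm na}\gtrsim\min\{t^2,\sigma^2,B\sigma/k\}.\tag{7}$$

In the exceptional window, $B/\sigma\lesssim k$, so the term $\sigma^2$ can be dropped from (7). Moreover $\rho\lesssim(B/\sigma)\min\{t^2,B\sigma/k+t^2/d\}$. This proves the claim in that window. Assume from now on that $B\ge C_0\sigma\log^{1/\alpha}(2+k)$.

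*The term $Bt/k$.* Make each item *active* independently with probability $q=\min\{1,B/(kt)\}$. Inactive items have quality $-B$. An active item has quality $U_i+\delta\omega_i$, where $U_i$ is uniform on $[0,B/2]$ and $\delta=t/32$.

Flip the sign of an active item. Against an active opponent, its winning probability changes by at most $4\delta/B$ on average, because

$$\int\Big[F\Big(\frac{y+\delta}\sigma\Big)-F\Big(\frac{y-\delta}\sigma\Big)\Big]dy=2\delta.$$

Against an inactive opponent, it changes by at most $F(-B/(2\sigma))$. This is at most $1/(32k)$ for large $C_0$. Total variation is subadditive over independent answers, so

$$\sum_i\mathbb E[\mathrm{TV}_i\mid i\text{ active}]\le\sum_i\frac{\delta\sqrt{m_i}}{\sigma_c}+2n\Big(\frac{4q\delta}B+\frac1{32k}\Big)\le\frac d2.$$

By (2), the risk is at least $q\delta^2/2\gtrsim\min\{t^2,Bt/k\}$. Using this when $t>\sigma$, and (7) otherwise, gives the lower bound $c\min\{t^2,B(t+\sigma)/k\}$.

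*The term $S(X)$.* If $pt<g$ or $B<48g$, then $S(X)\lesssim t^2/d+Bt/k$, which is already covered. Otherwise $t\le2X\sigma$, and we set

$$K=\min\{\lfloor d/2\rfloor,\lfloor B/(48g)\rfloor\},\qquad a=\frac{B}{2K},\qquad s=\lceil t^2/a^2\rceil,\qquad\delta^2=\frac{ct^2}s.$$

Then $a\ge24g$ and $s\le1+X^2$, and $\delta\le a/4$ for small $c$. Also $Ks\le K+4K^3t^2/B^2\le d$, since $g\ge g_0$.

Choose $K$ disjoint clusters of $s$ items uniformly at random. Give cluster $j$ the quality $ja+\delta\omega_j$, and put all other items at $-B$. In expectation, a cluster receives at most $sm/d$ scores. It has at most $4ps^2$ comparisons with any given other cluster, and at most $2ks$ with the remaining items. By (F3),

$$\mathbb E\,\mathrm{KL}_j\lesssim c\Big[1+sX\sum_{l\ge1}e^{-(la/2\sigma)^\alpha/4}+\frac{kt^2}{\sigma^2}\,e^{-(B/2\sigma)^\alpha/4}\Big].$$

The sum over $l$ is $\lesssim(2+X)^{-3}$. The last term is bounded because $t\le B$ and $C_0$ is large. For small $c$, (2) gives risk $\gtrsim Ks\delta^2/d\gtrsim\min\{t^2,S(X)\}$.

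**Upper bound.** The scores alone give risk at most $2t^2$, which suffices if $k<2$ or $g=g_0\ge t$. Exclude these cases. We show that the total squared error is $\lesssim T$, where

$$T=\frac{Bt+B\sigma+\sigma^2}{p}+t^2\Big(1+\frac Bg\Big).$$

Put $\gamma=2\sigma+g/36\asymp g$ and $h=\max\{8\tau,2\gamma\}$. Either $g\le t$, or $g^2\lesssim\sigma^2(1+X)=\sigma^2+pt^2$. In both cases,

$$Bh/p+Bt^2/h\lesssim T.$$

Apply Lemma 4, and estimate the flagged items by $Z'$. By part (b), this costs $\tau^2|Q|\lesssim T$.

To the unflagged positions, apply Lemma 3 with scores $Z',Z''$ and $R=2B$. For every $e\ge0$,

$$(e-\gamma)_+^2\le6h(e-\sigma)_++4(e-3h)_+^2.$$

So parts (a) and (c) give $\mathbb E\Delta\lesssim T$. If $g=g_0$, take $u^I=0$. The additional error is $\lesssim d\gamma^2\lesssim Bt^2/g$, and we are done.

Otherwise, use $\lfloor n/2\rfloor$ further comparisons, made on independent uniformly random pairs. These can be chosen in advance. Each pair is compared $p_1\gtrsim p$ times in expectation. For an interval $I$ of $s$ unflagged items, let $H_i$ be the wins minus the losses of item $i$ within $I$, divided by $p_1$. Define

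$$\Psi_i(u)=\sum_{j\in I}\big[2F((u_i-u_j)/\sigma)-1\big].$$

Then $\mathbb EH=\Psi(x)$ and $\mathbb E\|H-\Psi(x)\|^2\le s^2/p_1$. The map $\Psi$ is the gradient of a convex function. Let $u=u^I$ minimize that function minus $\langle H,u\rangle$ over $[0,9\gamma]^I$.

Suppose $f$ varies by at most $7\gamma$ on $I$. Let $x'$ be $x$ clipped to $[\min_If-\gamma,\ \max_If+\gamma]$, and let $o_I$ count the coordinates changed. A translate of $x'$ is feasible, and both $H$ and $\Psi$ have coordinate sum zero. First-order optimality therefore gives

$$\frac{2sF'(9\gamma/\sigma)}{\sigma}\,\|u-x'\|_I^2\le\langle\Psi(u)-\Psi(x'),u-x'\rangle\le\|H-\Psi(x')\|\,\|u-x'\|_I.$$

We have $\|\Psi(x)-\Psi(x')\|^2\le8o_Is^2$, and (F1) gives $F'(9\gamma/\sigma)^{-2}\lesssim2+X$. Taking expectations over the new comparisons,

$$\mathbb E\|u-x'\|_I^2\lesssim\sigma^2(2+X)(1/p+o_I).$$

Now sum over $I\in\mathcal J$. The terms $\|x-x'\|^2$ add up to at most $\Delta$. Every clipped coordinate has $|x_r-f_r|-\sigma\ge\gamma/2$, so part (a) gives $\mathbb E\sum_Io_I\lesssim B/(p\gamma)$. Hence

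$$\mathbb E\sum_{I\in\mathcal J}\|x-u^I\|_I^2\lesssim\mathbb E\Delta+\Big(\frac{2\sigma^2}p+t^2\Big)\Big(1+\frac Bg\Big)\lesssim T.$$

Lemma 3 completes the proof. ∎

### Proof of Lemma 3

Translate so that $f$ takes values in $[0,R]$. Write $Y=x+\tau\xi$, and let $\tilde x$ be $\mathrm{iso}(Y)$ clipped to $[0,R]$. Put $e_r=(|\tilde x_r-f_r|-2\gamma)_+$. We first show that

$$\mathbb E\sum_re_r^2\le2\Delta+16R\tau^2/\gamma.\tag{8}$$

Let $y$ be $\mathrm{iso}(f+\tau\xi)$ clipped to $[0,R]$. We compare $\tilde x$ with $y$ by the argument of Crandall and Tartar [15]. For vectors $v,v'$ and a number $a$, the vector $\mathrm{iso}(\max\{v,v'+a\})$ dominates both $\mathrm{iso}(v)$ and $\mathrm{iso}(v')+a$. Since $\mathrm{iso}$ preserves sums,

$$\sum_r(\mathrm{iso}(v)_r-\mathrm{iso}(v')_r-a)_+\le\sum_r(v_r-v'_r-a)_+.$$

Integrate over $a\ge\gamma$, and repeat with $v$ and $v'$ exchanged. This gives $\sum_r(|\tilde x_r-y_r|-\gamma)_+^2\le\Delta$.

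Next, let $L(z,a)$ count the positions with $f_r\le z$ and $y_r\ge z+a$, and let $r_z$ be the last position with $f_r\le z$. Suppose $L(z,a)\ge l\ge1$. By A.4, the noise $\tau\xi$ then averages at least $a$ over some interval of length at least $l$ ending at $r_z$. By the maximal inequality for the exponential martingale, this has probability at most $e^{-la^2/(2\tau^2)}$. Thus $\mathbb EL(z,a)\le2\tau^2/a^2$, and

$$\mathbb E\sum_r(y_r-f_r-\gamma)_+^2=2\int_0^R\!\int_\gamma^\infty\mathbb EL(z,a)\,da\,dz\le4R\tau^2/\gamma.$$

The same bound holds for $f_r-y_r$. This proves (8).

Divide the positions into *blocks* according to the value of $\lfloor\tilde x_r/\gamma\rfloor$. These are at most $1+R/\gamma$ intervals. Let $q=\lceil\tau^2/\gamma^2\rceil$.

In each block, define a set $\mathcal S_{ij}$ of candidate vectors for $0\le i,j\le s$. Its members equal $\tilde x$ on the first $iq$ and last $jq$ positions. On the remaining interval $I$, which may be empty, they equal $u^I$ plus a constant. Choose $\hat x$ on the block to minimize

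$$\|Y'-v\|^2+16\tau^2(i+j)\qquad\text{over }i,j\text{ and }v\in\mathcal S_{ij}.$$

We analyze this choice by the standard model selection argument [16]. Condition on $Y$ and the vectors $u^I$, and fix $v^*\in\mathcal S_{i^*j^*}$. The set $\mathcal S_{ij}-v^*$ spans a space of dimension at most two. Let $\chi_{ij}$ be the squared norm of the projection of $(Y'-x)/\tau$ onto that space. Comparing the criterion at $\hat x$ and at $v^*$, and using $2ab\le4a^2+b^2/4$, gives

$$\|\hat x-x\|^2\le3\|v^*-x\|^2+32\tau^2(i^*+j^*)+8\tau^2\max_{i,j}\big(\chi_{ij}-4(i+j)\big).$$

Since $\mathbb Ee^{\chi_{ij}/4}\le2$, the maximum has expectation at most $4\log(2\sum_{i,j}e^{-i-j})\le C$.

It remains to choose $v^*$. Suppose $\tilde x\in[z,z+\gamma)$ on the block. The positions with $f_r<z-3\gamma$ form a prefix, and those with $f_r>z+4\gamma$ form a suffix. Every such position has $e_r\ge\gamma$. Take $i^*$ and $j^*$ to be the smallest indices that remove them. Because $(q-1)\gamma^2\le\tau^2\le q\gamma^2$,

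$$\tau^2(i^*+j^*)\le\gamma^2q(i^*+j^*)\le\sum_{\rm block}e_r^2+2\tau^2.$$

On the removed positions, $|\tilde x_r-x_r|\le3\gamma+e_r+(|x_r-f_r|-\gamma)_+$. On the remaining interval $I$, the vector $f$ varies by at most $7\gamma$. Put $I$ in $\mathcal J$, and let $v^*$ use the best constant there. Summing over blocks and applying (8) proves the lemma. ∎

### Proof of Lemma 4

*The order.* Draw a panel of $\lfloor k/2\rfloor$ items uniformly with replacement. Compare every item with every panel member, and order the items by increasing number of wins.

Consider the items with qualities $f_i$ and $f_j$, where $f_j-f_i\ge\sigma$. For one random panel member, let $P_+$ be the probability that only the better item wins, and $P_-$ the probability that only the worse item wins. By (F2), $P_-\le e^{-1/2}P_+$. Considering panel members that lie between the two items shows that $P_+\ge(j-i)/(4d)$. By Chernoff's bound, the two items are misordered with probability at most

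$$\big(1-(\sqrt{P_+}-\sqrt{P_-})^2\big)^{\lfloor k/2\rfloor}\le e^{-cp(j-i)}.$$

Let $V(z)$ count the pairs of positions $r<r'$ with $x_r>z+\sigma$ and $x_{r'}\le z$. Then

$$\mathbb EV(z)\le\sum_{l\ge1}le^{-cpl}\lesssim p^{-2}.\tag{9}$$

Let $N(z)=\#\{r:f_r\le z\}$, and define

$$A^+(z)=\{r>N(z+\sigma):x_r\le z\},\qquad A^-(z)=\{r\le N(z):x_r>z+\sigma\}.$$

A position $r\in A^+(z)$ is preceded by at least $r-N(z+\sigma)$ qualities above $z+\sigma$. A position $r\in A^-(z)$ is followed by at least $N(z)-r+1$ qualities not exceeding $z$. Consequently,

$$\sum_{r\in A^+(z)}(r-N(z+\sigma))\le V(z),\qquad\sum_{r\in A^-(z)}(N(z)-r+1)\le V(z).\tag{10}$$

In particular, $|A^\pm(z)|^2\le2V(z)$. Part (a) now follows from (9), since

$$\sum_r(|x_r-f_r|-\sigma)_+=\int_{-B}^B\big(|A^+(z)|+|A^-(z)|\big)\,dz.$$

*The flags.* Let $z_j=-B+jh$ for $0\le j\le J=\lfloor2B/h\rfloor$. For $j\ge1$, define the *cut* $\kappa_j$ as the smallest minimizer of

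$$\sum_{r\le\kappa}\mathrm{sign}(Z_r-z_j)\qquad\text{over }0\le\kappa\le d,$$

where $Z$ is indexed by position. Raising $j$ adds a nonincreasing function of $\kappa$ to this objective, so $\kappa_1\le\dots\le\kappa_J$.

Put $\bar p=\min\{p,1\}$. Flag position $r$ if, for some integer $l\ge1$, the interval $[r-l,r+l-1]$ contains more than $\bar pl$ cuts, counted with multiplicity. These intervals cover $Q$, and they have a subcover in which no point is covered more than twice. Hence $|Q|\le4J/\bar p$, which proves (b).

*Accuracy of a cut.* Let $N_j=N(z_j-h+\sigma)$ and $D_j=(N_j-\kappa_j)_+$. By minimality of $\kappa_j$, at least half of the $D_j$ positions in $(\kappa_j,N_j]$ have $Z_r>z_j$. Those outside $A^-(z_j-h+\sigma)$ have $x_r\le z_j-h/2$.

So either $D_j\le4|A^-(z_j-h+\sigma)|$, or at least a quarter of the last $D_j$ noise variables up to position $N_j$ exceed $h/2$. For a given length $l$, the latter event has probability at most $(2e^{-h^2/(32\tau^2)})^l$. Since $h\ge8\tau$, summing over $l$ and using (9) gives

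$$\mathbb ED_j^2\lesssim p^{-2}+t^2/h^2.$$

Let $M_j$ be the sum of $r-\kappa_j$ over positions $r>\kappa_j$ with $\min\{x_r,f_r\}\le z_j-h$. Each such position is at most $N_j$ or lies in $A^+(z_j-h)$. By (10),

$$M_j\le D_j^2+D_j|A^+(z_j-h)|+V(z_j-h),$$

and so $\mathbb EM_j\lesssim p^{-2}+t^2/h^2$.

*The unflagged positions.* Let $j(r)$ be the number of cuts below $r$, and put $y_r=z_{j(r)}$. Suppose that $r\notin Q$ and $y_r-\min\{x_r,f_r\}\ge\nu h$ for an integer $\nu\ge1$.

For each $i=1,\dots,\nu$, position $r$ contributes $r-\kappa_j$ to $M_j$, where $j=j(r)-i+1$. The interval $[\kappa_j,r-1]$ contains at least $i$ cuts. Since $r$ is not flagged, $\bar p(r-\kappa_j)\ge i$. Thus $r$ contributes at least $\nu^2/(2\bar p)$ to $\sum_jM_j$. It follows that

$$\mathbb E\sum_{r\notin Q}\big(y_r-\min\{x_r,f_r\}-h\big)_+^2\le2h^2\bar p\sum_j\mathbb EM_j\lesssim\frac{Bh}p+\frac{Bt^2}h.$$

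The mirror-image argument uses the cuts $\kappa_j\ge r$, which start at level $y_r+h$, and exchanges the roles of $A^+$ and $A^-$. It gives the same bound for $\sum_{r\notin Q}(\max\{x_r,f_r\}-y_r-2h)_+^2$. Finally, $(|x_r-f_r|-3h)_+$ is at most the sum of these two positive parts, which proves (c). ∎
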